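\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Constrained Heterogeneous $k$-facility Location Games with Max-variant Cost: Polynomial Lower and Upper Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Constrained Heterogeneous $k$-facility Location Games}
\institute{}
\maketitle

\begin{abstract}
We study how to locate $k$ heterogeneous facilities at alternative locations of limited capacity. Each agent has a private location and a public set of facilities of interest, and pays her distance to the farthest of them. For two facilities on the line, constant approximation ratios are known. We show that for general $k$ the best ratio of a universally strategyproof mechanism under the sum cost objective grows polynomially with $k$.

Already on the line, with one agent per facility, every mechanism that is strategyproof in the sense of stochastic dominance has ratio $\Omega(k^{1/16})$. This covers all deterministic and all universally strategyproof mechanisms. It also raises the lower bound on the distortion of truthful ordinal mechanisms for metric matching from $2^{\Omega(\sqrt{\log n})}$ to a polynomial. Conversely, for every metric space, any number of agents and arbitrary public preferences, we give a randomized, universally group strategyproof mechanism with ratio $O(k\log^2k)$. Under the maximum cost objective, we prove a lower bound of $\Omega(k^{1/4})$ for deterministic mechanisms on the line and a randomized upper bound of $O(k^2)$.

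\keywords{Mechanism design \and Facility location \and Strategyproof \and Constrained \and Metric matching}
\end{abstract}

\section{Introduction}

In a constrained heterogeneous facility location game, a planner builds several different facilities at designated locations, each of which has room for a limited number of them. The planner knows which facilities each agent uses, but has to ask the agents where they are. Under the Max-variant cost, an agent pays her distance to the farthest facility that she uses. For example, a region may distribute specialist laboratories among a few buildings, while each clinic waits for the slowest of the test results that it orders.

Zhao et al.~\cite{Zhao2022} proposed this model for two facilities on the line. They settled the compulsory setting, in which everybody uses both facilities. For the optional setting, in which different agents may use different facilities, they obtained ratios $2n+1$ for the sum cost and $9$ for the maximum cost. Lotfi \& Voudouris~\cite{Lotfi} then reduced these to $11$ and $5$. Zhao et al.\ also asked about randomized mechanisms, more facilities and general metric spaces.

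The underlying question is whether strategyproofness remains cheap when many facilities compete for space. With two facilities, one facility can displace only one other. With $k$ facilities, displacements form chains, and letting agents choose in a fixed order can lose a factor of $2^k-1$~\cite{Caragiannis}. Optional preferences add two difficulties. Facilities differ in popularity, and an agent who chooses the location of one facility may misreport in order to push another facility towards herself. We show that under the sum cost a polynomial loss is unavoidable for universally strategyproof mechanisms, and that a nearly linear loss is always achievable.

\subsection{Our Contribution}

Let $\rho(k)$ be the best approximation ratio of a universally strategyproof mechanism under the sum cost, for $k$ facilities, any number of agents and arbitrary public preferences. Our main result is that
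\[
\tfrac15\,k^{1/16}\ \le\ \rho(k)\ \le\ O(k\log^2k),
\]
both on the line and over all metric spaces. Thus $\rho(k)=k^{\Theta(1)}$. We do not determine the exponent.

In Section~\ref{model}, we state the model for $k$ facilities and randomized mechanisms.

In Section~\ref{exclusive}, we prove lower bounds on the line, in the special case where agents and facilities correspond one to one. The bound $k^{1/16}/5$ for the sum cost holds for all mechanisms that are strategyproof in the sense of stochastic dominance. We do not assume anonymity, non-bossiness or Pareto optimality. As a consequence, every truthful-in-expectation \emph{ordinal} mechanism for matching $n$ agents to $n$ items has distortion $\Omega(n^{1/16})$, where the previous bound was $2^{\Omega(\sqrt{\log n})}$~\cite{Charikar}. Our bound does not apply to mechanisms that use exact locations and are only strategyproof in expectation. For the maximum cost, we prove that deterministic strategyproof mechanisms have ratio at least $k^{1/4}/11$.

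In Section~\ref{optional}, we treat the full optional setting in any metric space. We give universally group strategyproof mechanisms with ratios $O(k\log^2k)$ for the sum cost and $O(k^2)$ for the maximum cost. If any two preference sets are equal or disjoint, the ratio for the sum cost improves to $k+2$.

\subsection{Related Work}

Procaccia \& Tennenholtz~\cite{Procaccia} began the study of approximate mechanisms without money for facility location. Heterogeneous facilities were considered by Serafino \& Ventre~\cite{Serafino}, the Max-variant by Yuan et al.~\cite{Yuan}, and a single facility with alternative locations by Feldman et al.~\cite{Feldman}. The model of Zhao et al.~\cite{Zhao2022} combines these features, and its journal version~\cite{Zhao2023} extends the compulsory setting to $k$ facilities. Kanellopoulos et al.~\cite{KVZ} studied two facilities with the Sum-variant cost. For that variant in general metric spaces, Kanellopoulos \& Voudouris~\cite{KV} showed that the best sum cost ratio is $2n-1$ for deterministic mechanisms and tends to $4$ for universally strategyproof ones.

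With one agent per facility, the model becomes the facility assignment problem of Caragiannis et al.~\cite{Caragiannis}, also known as metric matching. They proved that Random Serial Dictatorship has ratio at most $k$. Anari et al.~\cite{Anari} proved an $\Omega(\log k)$ lower bound for all ordinal mechanisms. Filos-Ratsikas et al.~\cite{Filos} showed that on the line, ordinal information suffices for ratio $3$ if incentives are ignored.

The work closest to our lower bounds is that of Charikar et al.~\cite{Charikar}. They proved a lower bound of $\Omega(k/\sqrt{\log k})$ for Random Serial Dictatorship, of $2^k-1$ for deterministic truthful ordinal mechanisms that are Pareto optimal, and of $2^{\Omega(\sqrt{\log k})}$ for all truthful ordinal mechanisms. The last proof uses groups of exponentially growing size at exponentially growing distances, following~\cite{Caragiannis}. We also let the population grow along the line. However, we draw it from a continuous density, and use one potential function that controls all sets of options simultaneously.

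The work closest to our upper bounds is the analysis of Random Serial Dictatorship in~\cite{Caragiannis}, from which we take the exchange step in the proof of Lemma~\ref{order}. Theorem~\ref{sc-upper} extends their linear guarantee, up to logarithmic factors, to shared facilities and overlapping preferences. Representatives choose on behalf of groups in the non-truthful algorithm of~\cite{Anari}. Randomly perturbed weights are used in online matching~\cite{Aggarwal}, and choosing centers by a common random order goes back to~\cite{Calinescu}.

\section{Model}\label{model}

Let $(\mathcal X,d)$ be a metric space, $N=\{1,\ldots,n\}$ a set of agents and $\mathcal F=\{F_1,\ldots,F_k\}$ a set of facilities. Agent $i$ has a private location $x_i\in\mathcal X$ and a public nonempty preference $p_i\subseteq\mathcal F$. We write $\mathbf x$ and $\mathbf p$ for the two profiles, and $\mathbf x_{-i}$ for the locations of the agents other than $i$.

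The alternative locations form a public multiset $A=\{a_1,\ldots,a_m\}$ of points of $\mathcal X$, with $m\ge k$. We call its $m$ elements \emph{slots}, so a point of multiplicity $s$ provides $s$ slots. A \emph{placement} $\mathbf y=(y_1,\ldots,y_k)$ assigns the facilities to distinct slots.

\vspace{1.2ex}
\noindent\textbf{Individual and Social Objectives.}
The cost of agent $i$ is $c_i(\mathbf y,x_i)=\max_{F_j\in p_i}d(x_i,y_j)$. The sum cost is $sc(\mathbf y,\mathbf x)=\sum_ic_i(\mathbf y,x_i)$ and the maximum cost is $mc(\mathbf y,\mathbf x)=\max_ic_i(\mathbf y,x_i)$. Their minimum values over all placements are denoted by $sc^\star(\mathbf x)$ and $mc^\star(\mathbf x)$.

\begin{definition}
Given $\mathbf p$ and $A$, a \textbf{deterministic mechanism} $f$ maps each reported profile $\mathbf x$ to a placement $f(\mathbf x)$. For a \textbf{randomized mechanism}, $f(\mathbf x)$ is a random placement.
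\end{definition}

\begin{definition}
A deterministic mechanism is \textbf{strategyproof} if at no profile can an agent strictly lower her cost by misreporting. It is \textbf{group strategyproof} if at no profile can a nonempty coalition misreport so that all its members strictly lower their costs. A randomized mechanism is \textbf{universally (group) strategyproof} if it draws a deterministic (group) strategyproof mechanism independently of the reports.
\end{definition}

\begin{definition}
A mechanism $f$ is strategyproof in the sense of stochastic dominance, or \textbf{SD-strategyproof}, if for all $\mathbf x$, $i$, $x_i'$ and $r\ge0$,
\[
\Pr[c_i(f(\mathbf x),x_i)\le r]\ \ge\ \Pr[c_i(f(x_i',\mathbf x_{-i}),x_i)\le r].
\]
\end{definition}

Deterministic strategyproof mechanisms and universally strategyproof mechanisms are SD-strategyproof.

\begin{definition}
The \textbf{approximation ratio} of $f$ under the sum cost is the least $\rho$ such that $\E[sc(f(\mathbf x),\mathbf x)]\le\rho\cdot sc^\star(\mathbf x)$ on all instances under consideration. The ratio under the maximum cost is defined in the same way.
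\end{definition}

\noindent\textbf{Notations.}
Let $N_j=\{i\in N\mid F_j\in p_i\}$ and $n_j=|N_j|$. We assume $n_j\ge1$ for every $j$, since unused facilities can be placed last in any free slots. We write $t_+=\max\{t,0\}$.

\section{Exclusive Setting}\label{exclusive}

In the \emph{exclusive setting}, $n=m=k$ and $p_i=\{F_i\}$ for every $i$. This is a special case of the optional setting, so its lower bounds carry over. Throughout this section, $\mathcal X$ is the real line and $A\subset[0,1]$.

A \emph{menu} is a nonempty set $M$ of points of $A$. Let $H$ be the finite set of midpoints of pairs of different points of $A$. For $x\notin H$, let $T_M(x)$ be the unique point of $M$ nearest to $x$. A deterministic strategyproof mechanism gives each agent her favorite point from a menu determined by the other agents (cf.\ the option sets of~\cite{Barbera}). On the line, this extends to lotteries. The proof compares neighboring rankings, as in~\cite{Gibbard}.

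\begin{lemma}\label{menu}
Let $f$ be SD-strategyproof, and fix $i$ and $\mathbf x_{-i}$. There is a random menu $M$ such that, for every $x\notin H$, the location of $F_i$ in $f(x,\mathbf x_{-i})$ has the same distribution as $T_M(x)$.
\end{lemma}

We will draw the agents independently, so that each agent's location is independent of her menu. Since all slots are used, the sum $\sum_i\varphi(y_i)$ is the same in every placement, for any function $\varphi$. We choose $\varphi$ so that no menu can decrease its expectation cheaply, and then choose $A$ so that a decrease is necessary.

\subsection{Sum Cost}

A gap in a menu sends the agents in its left half to the left and those in its right half to the right. If the density grows fast enough, the second effect outweighs the first, even when measured by the concave function $\sqrt x$. The expectation of $\sqrt x$ can then decrease only through the agents to the right of the whole menu.

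\begin{lemma}\label{potential}
Let $X$ have density $3x^2$ on $[0,1]$. For every menu $M$,
\[
\E\Big[\sqrt X-\sqrt{T_M(X)}\Big]\ \le\ \frac65\,\E|X-T_M(X)|.
\]
\end{lemma}

Now let the slots follow the same density, except that those in $[0,\varepsilon]$ are moved to $0$. An optimal placement pays about $\varepsilon^4k$ for this change. The change lowers $\sum_j\sqrt{a_j}$ by about $\varepsilon^{7/2}k$, and by Lemma~\ref{potential} a mechanism has to pay this larger amount. The sampling error is of order $\sqrt k$, which permits $\varepsilon\approx k^{-1/8}$.

\begin{theorem}\label{sc-lower}
In the exclusive setting on the line, every SD-strategyproof mechanism has an approximation ratio of at least $k^{1/16}/5$ under the sum cost objective.
\end{theorem}

In the model of~\cite{Charikar}, a mechanism receives the rankings of $n$ items by $n$ agents and returns a random perfect matching. It is \emph{truthful in expectation} if no agent can lower her expected distance by changing her ranking, in any pseudometric consistent with the true rankings. Its \emph{distortion} is its worst sum cost ratio over all rankings and consistent pseudometrics.

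\begin{corollary}\label{distortion}
Every truthful-in-expectation ordinal matching mechanism has distortion at least $n^{1/16}/5$, already on instances that lie on the line.
\end{corollary}

\subsection{Maximum Cost}

Here we take uniformly distributed agents and contract the slots slightly towards the center. The mechanism has to reduce the variance. Gaps inside a menu only increase it, so the menus must stay away from the ends of the interval.

\begin{theorem}\label{mc-lower}
In the exclusive setting on the line, every deterministic strategyproof mechanism has an approximation ratio of at least $k^{1/4}/11$ under the maximum cost objective.
\end{theorem}

\section{Optional Setting}\label{optional}

In this section, the metric space, the number of agents and the preferences are arbitrary.

A \emph{schedule} consists of an order of the facilities and, for each facility, an agent called its \emph{delegate}. To \emph{execute} it, take the facilities in order and put each in the free slot nearest to its delegate's reported location, breaking ties by the index of the slot. A schedule is \emph{safe} if, for every delegate $\ell$, the facilities of $p_\ell$ are all delegated to $\ell$, are consecutive in the order, and precede all other facilities delegated to $\ell$.

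\begin{lemma}\label{gsp}
Executing a fixed safe schedule is group strategyproof.
\end{lemma}

We construct safe schedules from plans. A \emph{plan} is a partition of $\mathcal F$ into nonempty \emph{blocks}, where each block $B$ has a delegate $\ell(B)$ and a \emph{level} $h(B)>0$. For every delegate $\ell$, we require that $p_\ell$ is one of her blocks, called her \emph{root block}, and that none of her blocks has a higher level than her root block. For a placement $\mathbf y^\star$, define
\[
\Psi(\mathbf y^\star)=\sum_Bh(B)\max_{F_j\in B}d(x_{\ell(B)},y_j^\star).
\]
The first subroutine turns a plan into a safe schedule.

\vspace{1.2ex}\noindent\textit{Order-Procedure.}
For each block $B$, independently draw a priority $\pi_B$ uniformly from $[0,h(B)/|B|]$. Call the blocks in decreasing order of priority. When $B$ is called:
\begin{itemize}
\item[$\bullet$] if $B$ is a root block, append it to the schedule, followed by all blocks waiting for it;
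\item[$\bullet$] otherwise, append $B$ if the root block of $\ell(B)$ has been called, and let $B$ wait for that root block if it has not.
\end{itemize}
The facilities of $B$ have delegate $\ell(B)$ and are listed by index.

\begin{lemma}\label{order}
Fix a plan, a profile $\mathbf x$ and a placement $\mathbf y^\star$. Let $\mathbf y$ be obtained by executing the schedule of the Order-Procedure. Then
\[
\E\Big[\sum_Bh(B)\sum_{F_j\in B}d(x_{\ell(B)},y_j)\Big]\ \le\ k\,\Psi(\mathbf y^\star).
\]
\end{lemma}

The second subroutine builds a plan. Its input is a \emph{nominee} $v_j\in N_j$ and a power of two $h_j$ for each facility. We number the facilities so that $h_1\ge\cdots\ge h_k$.

\vspace{1.2ex}\noindent\textit{Group-Procedure.}
Initially all facilities are uncovered and $\lambda_i=0$ for every agent $i$. For $j=1,\ldots,k$, if $F_j$ is uncovered, \emph{recruit} the agent $i=v_j$ as follows:
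\begin{itemize}
\item[$\bullet$] set $\lambda_i=h_j$, let $C_i$ be the set of uncovered facilities in $p_i$, and mark them covered;
\item[$\bullet$] if $C_i=p_i$, make $i$ the root of a new tree; otherwise, make $i$ a child of the earliest recruited agent $i'\ne i$ with $C_{i'}\cap p_i\ne\emptyset$.
\end{itemize}
The root $\ell$ of each tree becomes a delegate, with root block $p_\ell$ of level $\lambda_\ell$. For each value $h$, take the non-root agents $i$ of her tree with $\lambda_i=h$. If there are any, the union of their sets $C_i$ is one further block, with delegate $\ell$ and level $h$.

\begin{lemma}\label{group}
The Group-Procedure returns a plan in which each $F_j$ lies in a block of level at least $h_j$. For every profile $\mathbf x$ and placement $\mathbf y^\star$,
\[
\Psi(\mathbf y^\star)\ \le\ 5\sum_{i\in N}\lambda_i\,c_i(\mathbf y^\star,x_i).
\]
\end{lemma}

\subsection{Sum Cost}

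For the sum cost, $h_j$ should be about $n_j$. By Lemma~\ref{group}, the nominees should be chosen so that $\E\lambda_i$ is small for every agent.

\vspace{1.2ex}\noindent\textit{Mechanism 1.}
For each $j$, let $h_j$ be the least power of two with $h_j\ge n_j$, and let
\[
E_j=\{i\in N_j\mid n_{j'}\ge n_j/(2k)\text{ for all }F_{j'}\in p_i\}.
\]
(These sets are nonempty; see Appendix~\ref{proof-sc-upper}.) Draw one uniformly random order of the agents, and let $v_j$ be the first agent of $E_j$ in this order. Run the Group-Procedure and then the Order-Procedure, and execute the resulting schedule.

\begin{theorem}\label{sc-upper}
In every metric space and for arbitrary public preferences, Mechanism~1 is universally group strategyproof and has an approximation ratio of at most $1+40k(1+\ln k)(3+\log_2k)$ under the sum cost objective.
\end{theorem}

Theorems~\ref{sc-lower} and~\ref{sc-upper} together give $\rho(k)=k^{\Theta(1)}$. The logarithmic factors come only from overlaps between different preference sets.

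\begin{proposition}\label{disjoint}
If any two preference sets are equal or disjoint, then in every metric space there is a universally group strategyproof mechanism with an approximation ratio of at most $k+2$ under the sum cost objective.
\end{proposition}

\subsection{Maximum Cost}

\noindent\textit{Mechanism 2.}
For each $j$, let $h_j=1$ and let $v_j$ be the agent of least index in $N_j$. Run the Group-Procedure and then the Order-Procedure, and execute the resulting schedule.

\begin{theorem}\label{mc-upper}
In every metric space and for arbitrary public preferences, Mechanism~2 is universally group strategyproof and has an approximation ratio of at most $1+5k(k+1)$ under the maximum cost objective.
\end{theorem}

\section{Conclusion}

The constant ratios known for two constrained heterogeneous facilities do not extend to many facilities. Under the sum cost, every SD-strategyproof mechanism loses a polynomial factor in $k$, even on the line. On the other hand, many agents, overlapping preferences and general metrics together can be handled with a nearly linear factor.

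Several questions remain. The exponent of $\rho(k)$ lies between $1/16$ and $1$, and it may be different for the line and for general metrics. We do not know whether a deterministic mechanism on the line can have a ratio polynomial in $k$. For the maximum cost, our lower bound concerns deterministic mechanisms and our upper bound a randomized one, so they do not determine the order of growth in either class.

\appendix

\section{Missing Proofs}

\subsection{Proof of Lemma \ref{menu}}

\begin{proof}
Let $\mu_x$ be the distribution of the location of $F_i$ when agent $i$ reports $x$. A point $x\notin H$ ranks the different points of $A$ strictly by distance. By SD-strategyproofness, $\mu_x(S)\ge\mu_{x'}(S)$ for every prefix $S$ of this ranking and every $x'$. Hence a set that is a prefix for both $x$ and $x'$ has the same probability under $\mu_x$ and $\mu_{x'}$. In particular, $\mu_x$ is constant on each component of $\mathbb R\setminus H$.

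Fix $c\in H$, and let $\mu^-$ and $\mu^+$ be the distributions on the components just left and just right of $c$. Divide the points of $A$ into classes according to their distance from $c$. Each class is a single point or a pair $a<b$ with $a+b=2c$. On both sides of $c$, the ranking lists the classes in order of their distance from $c$. Within a pair, $a$ comes first on the left and $b$ comes first on the right.

Every union of initial classes is a prefix on both sides, so each class has the same probability under $\mu^-$ and $\mu^+$. For a pair $a<b$, the prefix ending with $a$ on the left then gives $\mu^-(a)\ge\mu^+(a)$. Thus $\mu^+$ arises from $\mu^-$ by moving some probability from $a$ to $b$ within each pair.

Define a random step function $Z(x)$ by sweeping from left to right. On the leftmost component, draw its value from the distribution of that component. At $c\in H$, if the current value is the left point $a$ of a pair $a<b$ with midpoint $c$, jump to $b$ with probability $1-\mu^+(a)/\mu^-(a)$. In all other cases, keep the current value. Then $Z(x)$ has distribution $\mu_x$ for every $x\notin H$.

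Let $M=\{b_1<\cdots<b_r\}$ be the set of values of $Z$. They are visited in increasing order, and the jump from $b_s$ to $b_{s+1}$ takes place at $(b_s+b_{s+1})/2$. Therefore $Z(x)=T_M(x)$ for all $x\notin H$.
\qed
\end{proof}

\subsection{Proof of Lemma \ref{potential}}

\begin{proof}
Let $a<b$ be consecutive points of $M$ and $c=(a+b)/2$. Write $\sqrt a=s-t$ and $\sqrt b=s+t$, so that $0<t\le s$ and $c=s^2+t^2$. Then
\begin{align*}
&\int_a^b\Big(\sqrt{T_M(x)}-\sqrt x\Big)3x^2\,dx\\
&\quad=\sqrt a\,(c^3-a^3)+\sqrt b\,(b^3-c^3)-\tfrac67\big(b^{7/2}-a^{7/2}\big)\\
&\quad=\tfrac17\big((s+t)^7-(s-t)^7\big)-2t(s^2+t^2)^3\\
&\quad=4t^3\big(s^4-\tfrac37t^4\big)\ \ge\ 0.
\end{align*}
To the left of $\min M$, we have $\sqrt{T_M(x)}\ge\sqrt x$. To the right of $z=\max M$, we have $T_M(x)=z$ and $\sqrt x-\sqrt z\le(x-z)/\sqrt x$. It follows that
\[
\E\Big[\sqrt X-\sqrt{T_M(X)}\Big]\le\E\big[(X-z)_+X^{-1/2}\big]\le\E\big[(X-z)_+\big]\,\E\big[X^{-1/2}\big].
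\]
The last step holds because a nondecreasing and a nonincreasing function of $X$ have nonpositive covariance. Finally, $\E[X^{-1/2}]=6/5$ and $(X-z)_+\le|X-T_M(X)|$.
\qed
\end{proof}

\subsection{Proof of Theorem \ref{sc-lower}}\label{proof-sc-lower}

\begin{proof}
Let $f$ be SD-strategyproof with finite ratio $\rho$. Put $q=\lceil k^{5/8}\rceil\le k$ and $u=q/k$, so that $k^{-3/8}\le u\le2k^{-3/8}$. The slots are
\[
a_j=0\quad(1\le j\le q),\qquad a_j=\Big(\frac{j-1}k\Big)^{1/3}\quad(q<j\le k).
\]
For $v\in(0,1]$, let $\alpha(v)=a_{\lceil kv\rceil}$. Then $\alpha(v)\le v^{1/3}$, and $\alpha(v)=0$ for $v\le u$.

Let $\mathbf X=(X_1,\ldots,X_k)$ have independent coordinates with density $3x^2$ on $[0,1]$. We round them, so that no measurability assumption on $f$ is needed. Given $\eta>0$, cut $[0,1]$ into finitely many intervals of length at most $\eta$, with every point of $H$ among the cuts. Let $\hat X_i$ be the midpoint of the interval containing $X_i$. Almost surely, $|\hat X_i-X_i|\le\eta$ and $T_M(\hat X_i)=T_M(X_i)$ for every menu $M$. Let $(Y_1,\ldots,Y_k)=f(\hat{\mathbf X})$.

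\vspace{1.1ex}\noindent\textbf{Claim 1.} $\E\sum_i|X_i-Y_i|\ge\frac57k^{9/16}$.

Conditioning on $\hat{\mathbf X}_{-i}$ does not change the distribution of $X_i$. By Lemma~\ref{menu}, the pair $(X_i,Y_i)$ is then distributed as $(X_i,T_M(X_i))$, for a random menu $M$ independent of $X_i$. Lemma~\ref{potential} gives $\E[\sqrt{X_i}-\sqrt{Y_i}]\le\frac65\E|X_i-Y_i|$. Every slot is used exactly once, so
\begin{align*}
\frac65\,\E\sum_i|X_i-Y_i|&\ge k\,\E\sqrt{X_1}-\sum_j\sqrt{a_j}
=k\int_0^1\Big(v^{1/6}-\sqrt{\alpha(v)}\Big)dv\\
&\ge k\int_0^uv^{1/6}\,dv=\frac67\,ku^{7/6}\ge\frac67\,k^{9/16}.
\end{align*}

\noindent\textbf{Claim 2.} $\E[sc^\star(\mathbf X)]\le3.4\sqrt k$.

Let $G_{\mathbf X}$ and $G_A$ be the empirical distribution functions of the agents and of the slots. Matching them in sorted order costs $k\int_0^1|G_{\mathbf X}(t)-G_A(t)|\,dt$. The variable $G_{\mathbf X}(t)$ has mean $t^3$ and variance at most $1/(4k)$, so $\E|G_{\mathbf X}(t)-t^3|\le1/(2\sqrt k)$. The area between two distribution functions equals the area between their quantile functions. Hence
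\[
\int_0^1|t^3-G_A(t)|\,dt=\int_0^1\big(v^{1/3}-\alpha(v)\big)dv\le\frac34u^{4/3}+\frac1k,
\]
where the part $v>u$ is bounded by the telescoping sum $\frac1k\sum_{j>q}\big((j/k)^{1/3}-((j-1)/k)^{1/3}\big)$. Altogether,
\[
\E[sc^\star(\mathbf X)]\le\tfrac12\sqrt k+\tfrac34\,2^{4/3}\sqrt k+1\le3.4\sqrt k.
\]

Rounding changes the sum cost of any placement by at most $k\eta$. We apply the guarantee of $f$ to $\hat{\mathbf X}$ and take expectations. The two claims give
\[
\tfrac57k^{9/16}-k\eta\le\rho\,\big(3.4\sqrt k+k\eta\big).
\]
Letting $\eta\to0$ yields $\rho\ge\frac5{23.8}k^{1/16}>k^{1/16}/5$.
\qed
\end{proof}

\subsection{Proof of Corollary \ref{distortion}}

\begin{proof}
Fix a profile of rankings, an agent $i$ and a prefix $S$ of her ranking. Give $i$ distance $2$ to each item outside $S$, and give all other pairs of distinct points distance $1$. This is a metric consistent with the rankings. The expected cost of $i$ is $2$ minus the probability that she receives an item of $S$. Hence no misreport increases this probability.

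Now consider the exclusive setting with $k=n$. Convert each reported location into a ranking of the slots by distance, breaking ties by index, and run the ordinal mechanism. The slots within distance $r$ of an agent form a prefix of her ranking. The resulting mechanism is therefore SD-strategyproof, and Theorem~\ref{sc-lower} applies.
\qed
\end{proof}

\subsection{Proof of Theorem \ref{mc-lower}}

\begin{proof}
Let $f$ be deterministic and strategyproof with finite ratio $\rho$. Put $\delta=k^{-1/2}$, $\varphi(x)=(x-\frac12)^2$, and
\[
g_j=\frac{j-1/2}k,\qquad a_j=\frac12+(1-\delta)\Big(g_j-\frac12\Big)\qquad(1\le j\le k).
\]
Let $X_1,\ldots,X_k$ be independent and uniform on $[0,1]$. Round them as in Appendix~\ref{proof-sc-lower}, with $\eta=\delta/2$, and let $(Y_1,\ldots,Y_k)=f(\hat{\mathbf X})$. We have $\E\varphi(X_i)=1/12$ and $\sum_j\varphi(a_j)=(1-\delta)^2(k-1/k)/12\le(1-\delta)k/12$. Thus
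\begin{equation}\label{variance}
\sum_i\E[\varphi(X_i)-\varphi(Y_i)]\ge\delta k/12.
\end{equation}

Let $M_i$ be the set of locations of $F_i$ that agent $i$ can obtain when the others report $\hat{\mathbf X}_{-i}$. This menu is independent of $X_i$, and strategyproofness gives $Y_i=T_{M_i}(X_i)$ almost surely. Put $L_i=\min M_i$ and $R_i=1-\max M_i$. For consecutive points $a<b$ of $M_i$, convexity gives
\[
\int_a^b\varphi(T_{M_i}(x))\,dx=(b-a)\frac{\varphi(a)+\varphi(b)}2\ge\int_a^b\varphi(x)\,dx.
\]
On the two end intervals we use $|\varphi'|\le1$, and obtain
\begin{equation}\label{ends}
\E[\varphi(X_i)-\varphi(Y_i)]\le\tfrac12\,\E[L_i^2+R_i^2].
\end{equation}

If agent $i$ were located at $0$, her cost would be $L_i$. Hence $L_i\le\rho\cdot mc^\star(0,\hat{\mathbf X}_{-i})$, and likewise $R_i\le\rho\cdot mc^\star(1,\hat{\mathbf X}_{-i})$. Let $K=\sup_{t\in[0,1]}|G_{\mathbf X}(t)-t|$, where $G_{\mathbf X}$ is the empirical distribution function. Moving one agent to $0$ or $1$ changes this function by at most $1/k$. After the move, the $j$th smallest location is therefore within $K+1/k$ of $g_j$. Since $|a_j-g_j|\le\delta/2$, the sorted matching shows that both optimal values are at most $K+1/k+\delta/2+\eta\le K+2\delta$.

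The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Massart} states that $\Pr[K>t]\le2e^{-2kt^2}$ for all $t>0$. Hence $\E K^2\le1/k=\delta^2$ and $\E(K+2\delta)^2\le9\delta^2$. By Eqs.~(\ref{variance}) and~(\ref{ends}), $\delta/12\le9\rho^2\delta^2$. Thus $\rho\ge k^{1/4}/\sqrt{108}>k^{1/4}/11$.
\qed
\end{proof}

\subsection{Proof of Lemma \ref{gsp}}

\begin{proof}
Suppose that a coalition $S$ misreports. If $S$ contains no delegate, the placement does not change. Otherwise, consider the first facility in the schedule whose delegate $\ell$ belongs to $S$. Up to this point the truthful and the manipulated executions agree, so they have the same free slots. By safety, the next $|p_\ell|$ facilities are exactly those of $p_\ell$. In the truthful execution they take the $|p_\ell|$ free slots nearest to $x_\ell$. No other choice of free slots gives $\ell$ a smaller cost, so $\ell$ does not benefit.
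\qed
\end{proof}

\subsection{Proof of Lemma \ref{order}}

\begin{proof}
We execute each block as soon as it is appended to the schedule. The \emph{payment} of a call is the sum of $h(C)\sum_{F_j\in C}d(x_{\ell(C)},y_j)$ over the blocks $C$ appended during that call. We have to bound the expected total payment.

For the analysis, we reserve distinct free slots $z_j$ for the unplaced facilities, starting with $z_j=y_j^\star$. Let $e_j$ be the distance from $z_j$ to the delegate of $F_j$. The \emph{debt} $D_B$ of an uncalled block $B$ is the sum of $e_j$ over the facilities of $B$ and of the blocks waiting for $B$. Each unplaced facility contributes to exactly one debt.

\vspace{1.1ex}\noindent\textbf{Claim 1.} When $B$ is called, the payment is at most $h(B)D_B$. The reservations can be updated so that the increases in the other debts add up to at most $2D_B$ (a decrease counts as zero).

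If $B$ has to wait, nothing is paid, and $D_B$ is added to the debt of its root block. Otherwise, let $J$ be the set of facilities appended during the call. They have the same delegate $\ell$, and their blocks have level at most $h(B)$. They take a set $S$ of $|J|$ free slots nearest to $x_\ell$. Their reserved slots form a set $Z$ of $|J|$ free slots, so
\[
\sum_{a\in S}d(x_\ell,a)\le\sum_{a\in Z}d(x_\ell,a)=D_B.
\]
This bounds the payment. Fix a bijection from $S\setminus Z$ to $Z\setminus S$. If another facility had reserved $a\in S\setminus Z$, move its reservation to the image $a'$ of $a$. Its value $e_j$ increases by at most $d(x_\ell,a)+d(x_\ell,a')$. These bounds add up to at most $2D_B$, which proves the claim.

\vspace{1.1ex}
Let $w_B=h(B)/|B|$ and $u_B(t)=\min\{w_B,t\}$. We view the procedure as lowering a threshold $t$ and calling each block when $t$ reaches its priority. Consider a history down to threshold $t>0$, with a set $U$ of uncalled blocks and debts $(D_B)_{B\in U}$. Given this history, the priorities in $U$ are independent, and $\pi_B$ is uniform on $[0,u_B(t)]$. Keeping these debts fixed, define for $0<s\le t$
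\[
P(s)=\sum_{B\in U}\frac{h(B)}{u_B(s)},\qquad Q(s)=\sum_{B\in U}u_B(s)D_B,\qquad V(s)=P(s)Q(s).
\]

\noindent\textbf{Claim 2.} The expected sum of all later payments is at most $V(t)$.

We use induction on $|U|$; the case $U=\emptyset$ is trivial. Let $U_s=\{B\in U\mid w_B>s\}$. The probability that all priorities in $U$ are below $s$ is $\sigma(s)=\prod_{B\in U}u_B(s)/u_B(t)$. Except at finitely many $s$,
\[
\sigma'(s)=\frac{|U_s|}s\,\sigma(s),\qquad P'(s)=-\sum_{B\in U_s}\frac{h(B)}{s^2},\qquad Q'(s)=\sum_{B\in U_s}D_B.
\]
The event that $B$ is called next, with priority $s$, has density $\sigma(s)/s$ if $B\in U_s$ and density $0$ otherwise.

After such a call, the first factor of the potential is $P(s)-h(B)/s$. Since $u_B(s)=s$ and $u_C(s)\le s$ for all $C$, Claim~1 shows that the second factor is at most $Q(s)-sD_B+2sD_B$. By induction, the payment of this call plus the expected later payments is at most
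\[
h(B)D_B+\Big(P(s)-\frac{h(B)}s\Big)\big(Q(s)+sD_B\big)=V(s)+sP(s)D_B-\frac{h(B)}sQ(s).
\]
The sum of the right side over $B\in U_s$ is $|U_s|V(s)+sV'(s)$. Thus the expectation in the claim is at most
\[
\int_0^t\frac{\sigma(s)}s\big(|U_s|V(s)+sV'(s)\big)\,ds=\int_0^t(\sigma V)'(s)\,ds=V(t).
\]
Here we used that $\sigma V$ is continuous and piecewise smooth, that $\sigma(t)=1$, and that near $0$ the function $V$ is constant while $\sigma$ tends to $0$. This proves Claim~2.

\vspace{1.1ex}
Finally, apply Claim~2 to the initial state, with $t=\max_Bw_B$. Then $P(t)=\sum_B|B|=k$ and
\[
Q(t)=\sum_B\frac{h(B)}{|B|}\sum_{F_j\in B}d(x_{\ell(B)},y_j^\star)\le\Psi(\mathbf y^\star),
\]
which gives the lemma.
\qed
\end{proof}

\subsection{Proof of Lemma \ref{group}}

\begin{proof}
After agent $i$ is recruited, all of $p_i$ is covered, so she is never recruited again. Since $F_j\in p_{v_j}$, the sets $C_i$ are nonempty, and $F_j$ is covered at some step $j'\le j$. Hence these sets partition $\mathcal F$, and the block of $F_j$ has level $h_{j'}\ge h_j$. A parent is recruited before her children, so $\lambda$ does not decrease along a path towards the root. Therefore the output is a plan.

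Write $c_i^\star=c_i(\mathbf y^\star,x_i)$. If $i'$ is the parent of $i$, then $p_i$ and $p_{i'}$ share a facility, so $d(x_i,x_{i'})\le c_i^\star+c_{i'}^\star$. Consider a tree $\mathcal T$ with root $\ell$ and one of its non-root blocks $B$. Each $F_j\in B$ lies in $C_i$ for some $i\in\mathcal T$ with $\lambda_i=h(B)$, and $d(x_i,y_j^\star)\le c_i^\star$. Following the path from $i$ to $\ell$ gives
\[
d(x_\ell,y_j^\star)\le2\sum_{i'\in\mathcal T:\ \lambda_{i'}\ge h(B)}c_{i'}^\star.
\]
The levels of the non-root blocks of $\mathcal T$ are distinct powers of two. Those that are at most $\lambda_{i'}$ thus add up to at most $2\lambda_{i'}$. Hence the non-root blocks contribute at most $4\sum_{i\in\mathcal T}\lambda_ic_i^\star$ to $\Psi(\mathbf y^\star)$. The root block contributes $\lambda_\ell c_\ell^\star$. Summing over the trees proves the bound.
\qed
\end{proof}

\subsection{Proof of Theorem \ref{sc-upper}}\label{proof-sc-upper}

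\begin{proof}
An agent of $N_j\setminus E_j$ uses a facility with fewer than $n_j/(2k)$ users. There are fewer than $n_j/2$ such agents, so
\begin{equation}\label{eligible}
|E_j|>n_j/2>h_j/4.
\end{equation}
In particular, the mechanism is well defined.

\textbf{Group strategyproofness.} The schedule is safe and depends only on $\mathbf p$ and the random choices. Lemma~\ref{gsp} applies to each realization.

\textbf{Approximation ratio.} We first bound $\E\lambda_i$ for a fixed agent $i$. Let $\omega=\min_{F_j\in p_i}n_j$. If $i\in E_j$, then $\omega\le n_j\le2k\omega$, and so $\omega\le h_j<4k\omega$. Hence $\lambda_i$ has at most $3+\log_2k$ possible nonzero values.

Fix such a value $h$. Generate the random order by sorting independent exponential variables $\tau_{i'}$ of mean $1$, one for each agent $i'$. If $\lambda_i=h$, then $i$ is first in some set $E_j$ with $h_j=h$. Given $\tau_i=t$, she is first in a set $E_j$ containing her with probability $e^{-(|E_j|-1)t}$. The union bound and Eq.~(\ref{eligible}) give
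\begin{align*}
\Pr[\lambda_i=h]&\le\int_0^\infty e^{-t}\min\Big\{1,\sum_{j:\ h_j=h,\ i\in E_j}e^{-(|E_j|-1)t}\Big\}dt\\
&\le\int_0^\infty\min\{1,ke^{-ht/4}\}\,dt=\frac{4(1+\ln k)}h.
\end{align*}
Thus $\E\lambda_i\le4(1+\ln k)(3+\log_2k)$. Let $\mathbf y^\star$ be optimal for the sum cost. By Lemma~\ref{group},
\begin{equation}\label{psi}
\E[\Psi(\mathbf y^\star)]\le20(1+\ln k)(3+\log_2k)\,sc^\star(\mathbf x).
\end{equation}

Let $\mathbf y$ be the output. Every agent satisfies $c_i(\mathbf y,x_i)\le c_i(\mathbf y^\star,x_i)+\sum_{F_j\in p_i}d(y_j^\star,y_j)$. Also, $n_j\le h_j\le h(B)$ for $F_j\in B$. Therefore
\begin{align*}
sc(\mathbf y,\mathbf x)&\le sc^\star(\mathbf x)+\sum_jn_j\,d(y_j^\star,y_j)\\
&\le sc^\star(\mathbf x)+\sum_Bh(B)\sum_{F_j\in B}\big(d(x_{\ell(B)},y_j^\star)+d(x_{\ell(B)},y_j)\big).
\end{align*}
Condition on the plan. The terms with $y_j^\star$ add up to at most $k\Psi(\mathbf y^\star)$, since $|B|\le k$. By Lemma~\ref{order}, the terms with $y_j$ add up to at most $k\Psi(\mathbf y^\star)$ in expectation. Hence $\E[sc(\mathbf y,\mathbf x)]\le sc^\star(\mathbf x)+2k\,\E[\Psi(\mathbf y^\star)]$, and Eq.~(\ref{psi}) completes the proof.
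\qed
\end{proof}

\subsection{Proof of Proposition \ref{disjoint}}

\begin{proof}
Take the different preference sets as blocks. For each block $B$, let $h(B)$ be the number of agents with preference $B$, and choose $\ell(B)$ uniformly among them. This is a plan in which every block is a root block. Run the Order-Procedure and execute the schedule. By Lemma~\ref{gsp}, this is universally group strategyproof.

Let $\mathbf y^\star$ be optimal and $c_i^\star=c_i(\mathbf y^\star,x_i)$. Then $\Psi(\mathbf y^\star)=\sum_Bh(B)c_{\ell(B)}^\star$, which has expectation $sc^\star(\mathbf x)$. An agent $i$ with $p_i=B$ pays at most
\[
c_i^\star+c_{\ell(B)}^\star+\sum_{F_j\in B}d(x_{\ell(B)},y_j).
\]
Summing over the agents and applying Lemma~\ref{order} bounds the expected sum cost by $(1+1+k)\,sc^\star(\mathbf x)$.
\qed
\end{proof}

\subsection{Proof of Theorem \ref{mc-upper}}

\begin{proof}
Universal group strategyproofness again follows from Lemma~\ref{gsp}. Let $\mathbf y^\star$ be optimal for the maximum cost. All levels equal $1$ and at most $k$ agents are recruited, so Lemma~\ref{group} gives $\Psi(\mathbf y^\star)\le5k\cdot mc^\star(\mathbf x)$. If $F_j\in p_i$ lies in block $B$, then
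\[
d(x_i,y_j)\le mc^\star(\mathbf x)+d(x_{\ell(B)},y_j^\star)+d(x_{\ell(B)},y_j).
\]
It follows that
\[
mc(\mathbf y,\mathbf x)\le mc^\star(\mathbf x)+\Psi(\mathbf y^\star)+\sum_B\sum_{F_j\in B}d(x_{\ell(B)},y_j).
\]
By Lemma~\ref{order}, the expectation of the right side is at most $mc^\star(\mathbf x)+(k+1)\Psi(\mathbf y^\star)\le(1+5k(k+1))\,mc^\star(\mathbf x)$.
\qed
\end{proof}

\end{document}
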